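# Lossless Collapse: Optimal Linear Encoders for Single-Pass Graph Contrastive Learning with Gaussian Features and Large Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-pass graph contrastive learning (SP-GCL) uses neither labels nor augmentations. The positives of a node are its nearest neighbors in the embedding that is being trained. The published guarantee depends on the quality of these pairs, which leaves a basic question open: *why should an encoder that chooses its own positives learn the labels?*

We answer it for global minimizers over linear encoders. The graph and its labels may have any neighbor pattern. The features are Gaussian with an unknown common covariance, and the aggregated class signal is bounded and non-degenerate. Positives are chosen from a random pool of $m$ nodes, with $m$ sufficiently large.

Once the width and the input dimension are at least $2\log m/\log\log m$, every minimizer of the population loss collapses to rank $(2+o(1))\log m/\log\log m$. The collapse is exactly lossless: the surviving directions preserve the posterior of the label given the aggregated feature, even when the classes overlap heavily. We also determine the limiting homophily of the selected pairs. On a finite graph of bounded degree, collapse and Bayes optimality hold to any fixed accuracy with a number of nodes linear in the feature dimension, whatever the width.

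## 1 Introduction

Most contrastive methods are told which pairs are similar, through augmentations or through the edges of a graph. Both sources can mislead on heterophilic graphs. Wang et al. (2023) proposed SP-GCL, which takes its positives from neither. It encodes the graph once, pulls each node toward its most similar candidates, and decorrelates random pairs.

Their analysis treats the selected pairs as a fixed *transformed graph*. It bounds the downstream error through the heterophily and an eigenvalue of that graph. However, the transformed graph is a function of the encoder, and neither quantity is bounded in terms of the data. An encoder can make all nearest neighbors close by projecting onto a few directions, and these might carry only noise. We therefore ask:

> *When the positive pairs move with the encoder, what does a minimizer of the single-pass loss keep, and what does it discard?*

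We show that it discards almost every direction, but none that matters. Our results concern global minimizers over sufficiently wide linear encoders. They assume a common noise covariance, a bounded non-degenerate signal, and a large pool size $m$.

- **Collapse.** With Gaussian noise, every population minimizer has rank $(2+o(1))\log m/\log\log m$ and an almost flat spectrum. Extra width is left unused (Theorem 1).
- **No loss of label information.** The same minimizers retain the whole Fisher subspace exactly, at a finite pool size and without class separation (Theorem 1). Their transformed graph has heterophily at most twice the Bayes error plus $o(1)$ (Theorem 2).
- **Arbitrary neighbor patterns.** On a finite graph of bounded degree, minimizers of the empirical loss approach the Bayes error of the aggregated features once the number of nodes is a large multiple of the feature dimension. Sub-Gaussian noise is also covered when all degrees are large (Theorem 3). Within this model, this answers the first open question of Wang et al., which concerns graphs with no class-wise neighbor distribution.

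## 2 Related Work

**Guarantees for contrastive learning.** HaoChen et al. (2021) introduced the spectral loss on which SP-GCL is based, and Lin and Mei (2025) relate contrastive learning to sufficient statistics. The closest result to ours is by Bansal et al. (2025). They show that linear contrastive learning finds the Fisher subspace of a Gaussian mixture, provided that positive pairs are biased toward a common component. All three works fix the law of the pairs in advance. Nearest-neighbor positives, also used by Dwibedi et al. (2021), have no such law. In our setting their bias toward a common label is a conclusion.

**Heterophilic graphs.** Baranwal et al. (2021) and Ma et al. (2022) study when aggregation separates the classes, assuming that the neighbor distribution is determined by the class. We condition on the graph and the labels instead.

**Projection pursuit.** Searching for directions of low entropy is classical (Huber, 1985). It underlies the algorithm of Goyal and Shetty (2019) for non-Gaussian component analysis, and Mukherjee et al. (2023) give a Wasserstein version with linear sample size. For mixtures with unknown covariance, Davis et al. (2021) attain the optimal error exponent as the separation grows. Those objectives were designed for the task, and we claim no new sample-size order for mixture learning. We prove that an existing contrastive loss performs projection pursuit, selects its own dimension, and has no bias in the retained subspace. The link between neighbor distances and entropy is due to Kozachenko and Leonenko (1987). Here it is needed in growing dimension and at the level of derivatives.

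## 3 Preliminary

**Notation.** The graph has $N$ nodes, with labels $y_i$ in a finite set and features $x_i\in\mathbb R^F$. The encoder has width $K$, and each anchor receives $k$ positives. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_n$ for the Euclidean, operator, Frobenius and $L^n$ norms.

**Graph filter and encoder.** Let $\Phi\in\mathbb R^{N\times N}$ be a fixed filter with nonzero rows and at most $\Delta$ nonzero entries in each row and column. Mean aggregation, its powers and high-pass filters are examples. The encoder applies a weight matrix to $\sum_j\Phi_{ij}x_j$, giving the representation $Y_i\in\mathbb R^K$. The loss sees $Z_i=Y_i/|Y_i|$, with $0/0=0$. As in SP-GCL, downstream tasks use the representation before normalization. Rescaling a row of $\Phi$ does not change $Z_i$, so we take the rows to be unit vectors.

## 4 Theoretical Analyses

We first describe the aggregated features and the loss. We then characterize the population minimizers and transfer the result to finite graphs. All proofs are in Appendix A.

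### 4.1 Analysis of Aggregated Features

**Assumption 1.** The graph and the labels are deterministic, and $x_i=\mu_{y_i}+\Sigma^{1/2}\xi_i$ with $\Sigma\succ0$. The $\xi_i$ are independent and centered, with identity covariance. For some $R\ge1$, they satisfy $\mathbb Ee^{v^\top\xi_i}\le e^{R^2|v|^2/2}$ for all $v$.

Define the whitened aggregated feature and its mean by
$$h_i=\Sigma^{-1/2}\sum_j\Phi_{ij}x_j,\qquad s_i=\mathbb Eh_i .$$
Every encoder has the form $Y_i=Wh_i$ with $W\in\mathbb R^{K\times F}$. This is only a change of variables, so the learner need not know $\Sigma$.

**Assumption 2.** For every node, $|s_i|\le R$. The matrix $N^{-1}\sum_is_is_i^\top$ is nonzero, and its nonzero eigenvalues are at least $\kappa>0$.

**Remark.** Nothing is assumed about homophily, and nodes of one class may have unrelated neighborhoods. The bound on $|s_i|$ holds whenever $R\ge\sqrt\Delta\max_a|\Sigma^{-1/2}\mu_a|$. The constant $\kappa$ may be arbitrarily small.

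Let $V$ be the span of the $s_i$, and let $\Pi$ be the orthogonal projection onto it. This is the Fisher subspace in whitened coordinates. Its dimension $r$ is at most the number of classes, and at most $R^2/\kappa$.

The *population model* draws $(y,S)$ uniformly from the pairs $(y_i,s_i)$ and sets
$$H=S+G,\qquad G\sim\mathcal N(0,I_F)\text{ independent of }(y,S).$$
For Gaussian features, this is exactly the law of the label and aggregated feature of a random node. Put
$$\pi_a(x)=\mathbb P(y=a\mid H=x),\qquad \mathrm{err}^*=1-\mathbb E\max_a\pi_a(H).$$
The posterior $\pi(x)$ depends only on $\Pi x$. In this model, no classifier of the aggregated feature has error below $\mathrm{err}^*$.

### 4.2 Single-Pass Graph Contrastive Loss

Draw an anchor $Z_0$ and a pool $Z_1,\dots,Z_m$ independently. Let $Z_{(1)},\dots,Z_{(k)}$ be the pool members most similar to the anchor. The loss of Wang et al. (2023, Eq. 4), with positives taken from this pool, is
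$$-\frac2k\,\mathbb E\sum_{j\le k}Z_0^\top Z_{(j)}+\mathbb E(Z_0^\top Z_1)^2. \tag{1}$$
We call it $\widehat{\mathcal L}(W)$ when the draws are uniform over the nodes of the observed graph. We call it $\mathcal L(W)$ when they are copies of $Z=Y/|Y|$ with $Y=WH$. In both cases $W\ne0$, and the positives are reselected for each $W$.

Four scales occur throughout:
$$\varepsilon=\frac1{2\log m},\qquad \ell=\log\frac1\varepsilon,\qquad d=\frac{2\log m}{\log(2\log m)}=\frac1{\varepsilon\ell},\qquad\theta=\frac\varepsilon d=\frac1{\ell d^2}.$$

### 4.3 Performance Guarantee

**Theorem 1 (Lossless collapse).** Under Assumption 2 there are $m_0$ and $C$, depending only on $(R,\kappa,k)$, such that the following holds whenever $m\ge m_0$ and $\min(K,F)\ge d$. The population loss attains its minimum $\mathcal L^*$, and:

1. Every minimizer $W$ has rank $D$ with $|D-d|\le C\sqrt d$. The nonzero eigenvalues $\eta_i$ of $\mathbb EYY^\top$, rescaled to have mean one, satisfy $\sum_i(\eta_i-1)^2\le\ell^{-1/2}$.
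2. Every minimizer satisfies $BW=\Pi$ for some matrix $B$. Hence $\mathbb P(y=\cdot\mid Y)=\pi(H)$, and the Bayes error given $Y$ equals $\mathrm{err}^*$.
3. If $\mathcal L(W)\le\mathcal L^*+\zeta\theta$ with $0\le\zeta\le1$, there are a matrix $B$ and an orthogonal projection $Q$, of rank within $C\sqrt d$ of $d$, such that
$$\|(I-Q)W\|_F^2\le C\zeta\|W\|_F^2,\qquad\|BQW-\Pi\|_F^2\le C\zeta .$$

**Remark.** The constants do not depend on $F$, $K$ or $\Sigma$. A random subspace of dimension $D$ keeps a fraction $D/F$ of the signal energy on average, whereas a minimizer keeps all of it. Since $(I-\Pi)H$ is centered and independent of $(y,\Pi H)$, the best least-squares linear probe on $Y$ also matches the best one on all $F$ coordinates of $H$.

The mechanism has two scales. An isotropic embedding of rank $D$ has loss roughly $-2+m^{-2/D}+1/D$, which is smallest near $D=d$. At the much finer scale $\theta$, the loss rewards the relative entropy of the embedding with respect to a Gaussian. Replacing signal by noise lowers this entropy at first order, which is why the optimum is exact.

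Let $\bar\phi$ be the probability that a uniformly chosen positive has a different label from its anchor. This is the edge heterophily of the transformed graph.

**Theorem 2 (Homophily of the transformed graph).** In the setting of Theorem 1, as $m\to\infty$ and uniformly over population minimizers,
$$\bar\phi=1-\mathbb E\sum_a\pi_a(H)^2+o(1)\le2\,\mathrm{err}^*+o(1).$$
The error term depends only on $(R,\kappa,k,m)$.

**Remark.** The limit is the nearest-neighbor risk of Cover and Hart (1967). What training adds is uniformity in $F$. For the untrained encoder $W=I$, with $m$ fixed and $F\to\infty$, the noise coordinates decide the ranking and the positives are no better than chance.

For a finite graph, set $\beta=0$ if all $\xi_i$ are Gaussian, and $\beta=\max_{i,j}|\Phi_{ij}|$ otherwise. For mean aggregation, this maximum is the inverse square root of the minimum degree. Let $\hat\pi(x)$ be the Euclidean projection of $(2/\zeta)\pi(x)$ onto the probability simplex. It is a randomized version of the Bayes rule and does not depend on the realized noise.

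**Theorem 3 (Finite graphs).** Let Assumptions 1 and 2 hold, with $m\ge m_0(R,\kappa,k)$, $\min(K,F)\ge d$ and $0<\zeta<1$. For an absolute constant $C_0$, suppose that
$$N\ge(m/\zeta)^{C_0}\Delta^2F,\qquad\beta\le(\zeta/m)^{C_0}.$$
Then the following holds with probability at least $1-\zeta$. For every $W$ with $\widehat{\mathcal L}(W)\le\inf\widehat{\mathcal L}+(\zeta/m)^{C_0}$, there are a matrix $B$ and an orthogonal projection $Q$, of rank within $C\sqrt d$ of $d$, such that
$$\sum_i|(I-Q)Y_i|^2\le\zeta\sum_i|Y_i|^2,\qquad\frac1N\sum_i|BQY_i-\Pi h_i|^2\le\zeta,$$
$$\frac1N\sum_i\big(1-\hat\pi_{y_i}(BQY_i)\big)\le\mathrm{err}^*+\zeta .$$

**Remark.** The bound involves no property of the transformed graph. It holds on the nodes used for training, although aggregation makes their features dependent.

## 5 Connection with Existing Observations

Dimensional collapse has been reported in contrastive learning on images (Jing et al., 2022) and on graphs (Sun et al., 2022), where it is treated as a defect. Theorem 1 gives a setting in which the loss forces collapse and the collapse removes only noise. Wang et al. (2023) report that the selected pairs are usually more homophilic than the input graph. Theorem 2 is consistent with this: their limiting homophily is set by the class overlap after aggregation.

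## 6 Conclusion

We analyzed the single-pass loss with the positives left free to depend on the encoder. For linear encoders, Gaussian features and large pools, its population minimizers choose a dimension of about $2\log m/\log\log m$. Within that dimension they keep a sufficient statistic for the label.

## 7 Limitation and Future Work

- We study global minimizers and do not prove that gradient descent finds them. Davis et al. (2021) conjecture a computational barrier at $N\ll F^2$ for a related problem.
- The threshold $m_0$ is very large, because our error terms decay as powers of $\log\log m$. We make no numerical prediction for practical pools. Theorem 3 also does not cover a pool consisting of the whole graph.
- The benchmark $\mathrm{err}^*$ refers to the chosen filter. A classifier that reads the whole graph may do better.
- Some restriction on the encoder is needed, in line with Saunshi et al. (2022). An unrestricted encoder can send $K$ equally likely bins of one noise coordinate to orthonormal vectors. Its loss tends to the lower bound $-2+1/K$ as $m\to\infty$, yet it ignores the labels. Which nonlinear classes behave well remains open.

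## A Appendix: Detailed Proofs

Positive constants $c,C$ depend only on $(R,\kappa,k)$ and on the order of any moment involved. The terms $o(1)$ refer to $m\to\infty$ and are uniform in everything else. Note that $\ell\sim\log d$.

### A.1 Basic Estimates

Put $\Gamma=\mathbb EHH^\top$, $M=\mathbb EYY^\top$ and $\Omega=\mathbb EZZ^\top$. Then $I\preceq\Gamma\preceq(1+R^2)I$, so
$$M/(1+R^2)\preceq WW^\top\preceq M. \tag{2}$$
With $\rho_j=|Z_0-Z_{(j)}|$, the loss splits as
$$\mathcal L=-2+\mathcal A+\mathcal U,\qquad\mathcal A=\frac1k\sum_{j\le k}\mathbb E\rho_j^2,\qquad\mathcal U=\|\Omega\|_F^2 .$$

**Lemma 1.**

(a) For symmetric $E$ and fixed $n$, $\|Y^\top EY-\operatorname{tr}EM\|_n\le C\|M^{1/2}EM^{1/2}\|_F$.

(b) $\mathrm{KL}(Y\,\|\,\mathcal N(0,M))\le R^2/2$.

(c) Let $X$ be Gaussian with any mean. If its covariance has trace at least $t>0$, then $\mathbb P(|X|^2\le\alpha t)\le C\sqrt\alpha$. If its covariance has $n$ eigenvalues at least $\lambda$, then $|X|^2$ stochastically dominates $\lambda\chi_n^2$.

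(d) Suppose $Y\in\mathbb R^D$ with $D$ large, $\operatorname{tr}M=D$ and $\|M-I\|_F\le C$. Then $\|D/|Y|^2-1\|_4$ and $\|D\Omega-M\|_F$ are $O(D^{-1/2})$, and $\mathcal U=1/D+\|\Omega-I/D\|_F^2$.

*Proof.* (a) Expand the form in $S$ and $G$. Each of the three terms deviates from its mean by at most $C\|W^\top EW\|_F$ in $L^n$. Now apply (2).

(b) By data processing, the divergence is at most $\mathrm{KL}(H\|\mathcal N(0,\Gamma))$. Matching second moments gives the closest centered Gaussian, so this is at most $\mathrm{KL}(H\|\mathcal N(0,I))$. Convexity bounds the latter by $R^2/2$.

(c) Use $\mathbb Ee^{-s|X|^2}\le(1+2st)^{-1/2}$ with $s=1/(\alpha t)$. The second claim holds because a centered ball has the greatest mass when the mean is zero.

(d) At least $D/2$ eigenvalues of $M$ exceed $1/2$. Conditioning on $S$ and using (c) gives $\||Y|^{-2}\|_8\le C/D$, while (a) gives $\||Y|^2-D\|_8\le C\sqrt D$. This proves the first bound. For traceless $E$ with $\|E\|_F=1$, (a) gives $\|Y^\top EY\|_4\le C$. Hence
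$$\langle E,D\Omega-M\rangle=\mathbb E\big[Y^\top EY\,(D/|Y|^2-1)\big]=O(D^{-1/2}).$$
The remaining claims follow from $\operatorname{tr}\Omega=1$. ∎

Let $\sigma$ be the uniform probability measure on $S^{D-1}$. Let $\mathrm{cap}(\rho)$ be the measure of a ball of Euclidean radius $\rho$ centered on the sphere. Then
$$\mathrm{cap}'(\rho)=(D-1)\nu_D\,\rho^{D-2}(1-\rho^2/4)^{(D-3)/2},\qquad\nu_D\asymp D^{-1/2}. \tag{3}$$
In particular $\mathrm{cap}(\rho)\le\nu_D\rho^{D-1}$. Define $a_D=(m\nu_D)^{-2/(D-1)}$. Since $2\log m=d\ell$, for $|D-d|\le d^{2/3}$ we have
$$a_D=\varepsilon\big(1+O(\ell(1+|D-d|)/d)\big). \tag{4}$$

### A.2 Flat Encoders

Call an encoder *flat* if its rank $D$ satisfies $|D-d|\le d^{2/3}$ and $\|M-I\|_F\le\ell^{-1/4}$. Here its range is identified with $\mathbb R^D$, and it is scaled so that $\operatorname{tr}M=D$.

The matrix $M^{-1/2}W\Gamma^{1/2}$ has orthonormal rows. Write its restriction to $V$ in polar form $\iota P$, where $\iota:V\to\mathbb R^D$ is an isometry and $0\preceq P\preceq I$. Put
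$$J=\iota^\top M^{-1/2},\qquad\Xi=\Gamma^{-1/2}\Pi H,\qquad\delta=\|I-P\|.$$
Then
$$JY=P\,\Xi+(I-P^2)^{1/2}G', \tag{5}$$
where $G'$ is standard Gaussian and independent of $(y,S,\Xi)$. The component of $M^{-1/2}Y$ orthogonal to $\iota V$ is a further independent standard Gaussian.

Given $S$, the vector (5) is Gaussian with covariance $\Lambda=I-P(I-\Gamma^{-1})P$, and $cI\preceq\Lambda\preceq I$. Its density relative to the standard Gaussian on $V$ is therefore
$$f_P(x)=\mathbb E_S\exp\big(-\tfrac12x^\top(\Lambda^{-1}-I)x+b_S^\top x+c_S\big). \tag{6}$$
All coefficients, and their derivatives in $P$, are bounded by $C$. Let $\mathrm{Ent}(P)=\mathbb E\log f_P(JY)$.

**Lemma 2.** $\mathrm{Ent}(I)-\mathrm{Ent}(P)\ge c\delta$.

*Proof.* Choose a unit vector $v$ with $Pv=(1-\delta)v$, and put $P^{(t)}=I-(1-e^{-t})vv^\top$. Since $e^{-\delta}\ge1-\delta$, we have $P=P'P^{(\delta)}$ for a commuting symmetric contraction $P'$. The channel $x\mapsto P'x+(I-P'^2)^{1/2}G''$, with fresh Gaussian $G''$, preserves the standard Gaussian. Data processing gives $\mathrm{Ent}(P)\le\mathrm{Ent}(P^{(\delta)})$.

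The family $P^{(t)}$ is the Ornstein–Uhlenbeck flow in direction $v$. De Bruijn's identity gives
$$-\tfrac{\mathrm d}{\mathrm dt}\mathrm{Ent}(P^{(t)})=\mathbb E(\partial_v\log f_{P^{(t)}})^2 .$$
For $t\le1$ we have $\Lambda^{-1}-I\succeq e^{-2}\kappa(1+\kappa)^{-1}I$. By (6), $\partial_v\log f(x)=-v^\top(\Lambda^{-1}-I)x+O(1)$. Its absolute value thus exceeds $1$ on the unit ball centered at $Cv$, for a large enough $C$. That ball has probability at least $c$, since $r\le R^2/\kappa$. Integrate over $t\in[0,\delta]$. ∎

**Lemma 3.** Every flat encoder $W$ satisfies the following.

(a) $\mathcal A=a_D+O(\theta)$.

(b) There is an event $\mathcal G$, determined by $Z_0,\dots,Z_m$, with $\mathbb P(\mathcal G^c)\le\exp(-e^D/2)$ and with $\rho_{k+1}^2\le C\varepsilon$ on $\mathcal G$. Moreover $\mathbb P(\mathcal G,\ \rho_{k+1}^2-\rho_k^2\ge c\theta)\ge c$.

(c) Let $W^\sharp$ have the same $M$ and $\iota$, but $P=I$. Then
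$$\mathcal L(W)-\mathcal L(W^\sharp)=2\theta\big(\mathrm{Ent}(I)-\mathrm{Ent}(P)\big)+o(\theta\delta)\ \ge\ c\theta\delta .$$

*Proof.* The encoder $W^\sharp$ exists, since it needs only $D-r\le F-r$ noise coordinates. Keep $M$ and $\iota$ fixed, and follow the path $P_t=P+t(I-P)$ for $0\le t\le1$. Each law on the path is that of a flat encoder once $r$ noise coordinates are appended to $H$, so Lemma 1 applies to it. All estimates below are uniform in $t$.

Write $f=f_{P_t}$ and $\psi=\partial_t\log f$. Differentiating (6) gives
$$|\log f|\le C(1+|x|)^2,\qquad|\nabla\log f|\le C(1+|x|),\qquad|\psi|+|\nabla\psi|\le C\delta(1+|x|)^2 .$$

*Step 1: regularity on the sphere.* Put $E_M=M^{-1}-I$, so that $\|E_M\|_F=o(1)$. The density of $Y$ relative to $\mathcal N(0,I_D)$, and the density of $Z$ relative to $\sigma$, are
$$g(x)=(\det M)^{-1/2}e^{-x^\top E_Mx/2}f(Jx),\qquad p(z)=\mathbb E\,g(\chi_Dz).$$
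Given $Z=z$, the law of $|Y|$ is a mixture of densities proportional to $x^{D-1}e^{-\alpha_1x^2+\alpha_2x}$, with $c\le\alpha_1\le C$ and $|\alpha_2|\le C$. These are strongly log-concave with mode $O(\sqrt D)$. Hence $\mathbb E[|Y|^n\mid z]\le CD^{n/2}$.

Let $\bar\psi=\partial_t\log p$. Differentiation under the integral gives
$$\nabla\log p=\mathbb E\big[|Y|\nabla\log g(Y)\mid z\big],\qquad\bar\psi=\mathbb E[\psi(JY)\mid z],$$
$$\nabla\bar\psi=\mathbb E\big[|Y|J^\top\nabla\psi(JY)\mid z\big]+\operatorname{Cov}\big(\psi(JY),|Y|\nabla\log g(Y)\mid z\big).$$
With $w(z)=1+\sqrt D(|E_Mz|+|Jz|)$, it follows that
$$|\nabla\log p|\le C\sqrt D\,w,\qquad|\bar\psi|\le C\delta w^2,\qquad|\nabla\bar\psi|\le C\delta\sqrt D\,w^3. \tag{7}$$
Since $w\le C\sqrt D$ and $\int p\,d\sigma=1$, we have $|\log p|\le CD$ everywhere.

We also have $\mathbb Ee^{w(Z)}\le C$. Indeed, $|E_MY|$ and $|JY|$ are sub-Gaussian with bounded constants, and $\mathbb P(|Y|^2\le cD)\le e^{-D}$ by Lemma 1(c).

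*Step 2: normalization loses no entropy.* We claim that $\log p(Z)$ has bounded moments and that
$$\|\log p(Z)-\log f(JY)\|_2=o(1). \tag{8}$$
By Lemma 1(a), $\log g(Y)-\log f(JY)$ tends to zero in each $L^n$. Put $\Theta=\log g(Y)-\log p(Z)$. Then $\mathbb Ee^{-\Theta}=1$, and $\mathbb E\Theta$ is the mean divergence from $\chi_D$ of the law of $|Y|$ given $Z$.

We use the Bakry–Émery inequality (Bakry et al., 2014). If $\nu$ has density $e^{-U}$ on an interval and $U''\ge1$, then $\mathrm{KL}(\nu'\|\nu)\le\frac12\mathbb E_{\nu'}[((\log d\nu'/d\nu)')^2]$. It applies to $\chi_D$ and gives
$$\mathbb E\Theta\le\tfrac12\mathbb E\big(Z^\top\nabla\log g(Y)\big)^2\le\mathbb E\frac{\big(|Y^\top E_MY|+C(1+|JY|)^2\big)^2}{|Y|^2}=O(1/D). \tag{9}$$
Thus $\mathbb E(\Theta+e^{-\Theta}-1)\to0$, so $\Theta\to0$ in probability.

By Markov's inequality, $\mathbb P(\log p(Z)<-x)$ and $\mathbb P(\Theta<-x)$ are both at most $e^{-x}$. As $\log g(Y)$ has bounded moments, so does $\log p(Z)$. Uniform integrability now proves (8).

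*Step 3: neighbor radii.* Let $\rho(z,u)$ be the radius of the ball about $z$ that has probability $u$. Then $\rho_j=\rho(Z_0,u_j)$, where $u_1<\dots<u_m$ are uniform order statistics independent of $Z_0$. Let $\mathcal G=\{u_{k+1}\le e^D/m\}$. The bound on $\mathbb P(\mathcal G^c)$ is a binomial tail bound.

Fix $u\le e^D/m$. From $p\ge e^{-CD}$, (3) and (4), we get $\rho(z,u)^2\le C\varepsilon$. So $\sqrt D\rho\le C/\sqrt\ell$, and $w\le2w(z)$ on the ball. By (7), the oscillations of $\log p$ and $\bar\psi$ on the ball are at most $Cw(z)/\sqrt\ell$ and $C\delta w(z)^3/\sqrt\ell$. Put $\varrho(u)=a_D(mu)^{2/(D-1)}$. Then (3) yields
$$\rho(z,u)^2=\varrho(u)\exp\Big(-\frac2{D-1}\big[\log p(z)+O(w(z)/\sqrt\ell)\big]\Big). \tag{10}$$
The exponent is bounded by $C$. So in $L^2$ over $Z$,
$$\rho(Z,u)^2=\varrho(u)\Big(1-\frac2D\log p(Z)+o(1/D)\Big). \tag{11}$$
For $j\le k+1$ we have $\mathbb E|\log(mu_j)|\le C$, and hence $\mathbb E[\varrho(u_j);\mathcal G]=a_D(1+O(1/D))$. This proves (a).

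The event $u_{k+1}\ge2u_k$ has probability $2^{-k}$. On this event, outside a set of probability $o(1)$, (10) gives $\rho_k^2\ge\varepsilon/2$ and $\rho_{k+1}^2/\rho_k^2\ge1+c/D$. This proves (b).

*Step 4: the derivative of the loss.* We have
$$\frac{\mathrm d\mathcal A}{\mathrm dt}=\frac1k\sum_{j\le k}\mathbb E\big[\bar\psi(Z)\rho(Z,u_j)^2+\partial_t\rho(Z,u_j)^2\big],\qquad\partial_t\rho=-\frac{\int_{\rm ball}\bar\psi\,p\,d\sigma}{\mathrm{cap}'(\rho)\,\bar p},$$
where $\bar p$ is the average of $p$ over the boundary of the ball.

Since $\int\bar\psi p\,d\sigma=0$, the numerator has absolute value at most $\delta e^{CD}\min(\mathrm{cap},1-\mathrm{cap})$. As $\mathrm{cap}'$ is unimodal on $[0,2]$, this minimum is at most $2\,\mathrm{cap}'$. Thus $|\partial_t\rho|\le\delta e^{CD}$ for every $u$. This justifies the differentiation and shows that $\mathcal G^c$ contributes $o(\theta\delta)$.

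For $u\le e^D/m$, (3) gives $\rho\,\mathrm{cap}'(\rho)/\mathrm{cap}(\rho)=(1+o(1))D$. The oscillation bounds then give
$$\partial_t\rho^2=-\frac{2\rho^2}D(1+o(1))\,e^{O(w/\sqrt\ell)}\big(\bar\psi(z)+O(\delta w^3/\sqrt\ell)\big).$$
Its mean over $Z$ is $o(\theta\delta)$, by (10), $\mathbb Ee^w\le C$ and $\mathbb E\bar\psi=0$. For the other term, (11) and (8) give
$$\mathbb E[\bar\psi\rho^2]=-\frac{2\varrho(u)}D\big(\mathbb E[\psi(JY)\log f(JY)]+o(\delta)\big).$$
The expectation on the right equals $\frac{\mathrm d}{\mathrm dt}\mathrm{Ent}(P_t)$, which is $O(\delta)$. Therefore
$$\frac{\mathrm d\mathcal A}{\mathrm dt}=-2\theta\frac{\mathrm d}{\mathrm dt}\mathrm{Ent}(P_t)+o(\theta\delta).$$

Finally, $M$ is constant along the path. So for traceless $E$ with $\|E\|_F=1$,
$$\frac{\mathrm d}{\mathrm dt}\langle E,\Omega\rangle=\frac1D\mathbb E\big[\psi(JY)\,Y^\top EY\,(D/|Y|^2-1)\big]=O(\delta D^{-3/2}).$$
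Since $\|\Omega-I/D\|_F\le C/D$, we obtain $\mathrm d\mathcal U/\mathrm dt=O(\delta D^{-5/2})=o(\theta\delta)$. Integrating in $t$ and applying Lemma 2 proves (c). ∎

### A.3 Near-Minimizers Are Almost Flat

In this section $W$ is any encoder with $\mathcal L(W)\le\inf\mathcal L+\theta$. Scale it so that $\operatorname{tr}M=1$. Work in an eigenbasis of the range of $M$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

Put $\eta_i=d\lambda_i$ and $\tau=\ell^{-2}$, and let $D$ be the number of $\eta_i\ge\tau$. Split $Y=(Y^\circ,Y^\perp)$ after coordinate $D$. Let $W^\circ$ be the encoder of $Y^\circ$, and let $T=\sum_{i>D}\lambda_i$.

**Lemma 4.** $\sum_{i\le D}(\eta_i-1)^2\le C$, $\ T\le C\tau/d$, and $|D-d|\le C\sqrt d$.

*Proof.* Compare $W$ with an isotropic encoder of rank $\lceil d\rceil$. Lemma 3(a), Lemma 1(d) and (4) give
$$\mathcal A+\mathcal U\le\varepsilon+1/d+C/d^2. \tag{12}$$

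*The negative term.* By Cauchy–Schwarz and Lemma 1(a),
$$\langle\Omega,M\rangle=\mathbb E\frac{Y^\top MY}{|Y|^2}\ge\frac{(\mathbb EY^\top MY)^2}{\mathbb E[Y^\top MY\,|Y|^2]}\ge c\|M\|_F^2 .$$
Hence $\|M\|_F^2\le C\mathcal U\le C/d$. Next use $\mathcal U\ge2\langle\Omega,M\rangle-\|M\|_F^2$, the inequality $1/x\ge2-x$, and Lemma 1(a):
$$\mathcal U\ge\|M\|_F^2-2\operatorname{Cov}(Y^\top MY,|Y|^2)\ge\sum_i\lambda_i^2-C\lambda_1/d. \tag{13}$$

*The positive term.* We regard the pool as a codebook and use the tilted-information converse of rate–distortion theory (see Kostina and Verdú, 2012). Fix the pool. Let $\mathcal C$ consist of the points $nd^{-3}Z_j$, for integers $0\le n\le2d^3$ and $1\le j\le m$. It has at most $3d^3m$ elements. If the anchor has $|Y|^2\le2$, then
$$|Y|^2\rho_1^2\ge\operatorname{dist}(Y,\mathcal C)^2-Cd^{-3}.$$
Define
$$q(x)=\sum_i\Big[\min(1,\theta/\lambda_i)x_i^2+\theta\log_+(\lambda_i/\theta)\Big]-2\theta\log(3d^3m).$$
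For $X\sim\mathcal N(0,M)$ and any point $\hat x$,
$$\mathbb E\exp\frac{q(X)-|X-\hat x|^2}{2\theta}\le\frac1{3d^3m}.$$
Indeed, coordinate $i$ contributes the factor $1$ if $\lambda_i>\theta$. Otherwise it contributes $\exp(\hat x_i^2(\lambda_i-\theta)/(2\theta^2))\le1$.

So the function $\Theta=(q-\operatorname{dist}(\cdot,\mathcal C)^2)/(2\theta)$ satisfies $\mathbb Ee^{\Theta(X)}\le1$. The variational formula for relative entropy and Lemma 1(b) give
$$\mathbb E\Theta(Y)_+\le\mathrm{KL}(Y\|X)+\log\mathbb Ee^{\Theta(X)_+}\le C.$$

Put $\omega=(2-|Y|^2)_+$. Then $\omega\le2$, $\omega|Y|^2\le1$ and $\mathbb E\omega\ge1$. Hence $\mathcal A\ge\mathbb E[\omega|Y|^2\rho_1^2]\ge\mathbb E[\omega q(Y)]-C\theta$. It follows that
$$\mathcal A\ge\mathbb Eq-|\operatorname{Cov}(\omega,q)|-C\theta,$$
the case $\mathbb Eq<0$ being trivial.

Let $\varphi(x)=\min(x,1)+\log_+x$. Since $2\theta\log m=1/d$, Lemma 1(a) gives
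$$\mathbb Eq=\theta\sum_i\varphi(\lambda_i/\theta)-\frac1d-O(d^{-2}),\qquad|\operatorname{Cov}(\omega,q)|\le C\Big(\frac\theta d\sum_i\min(\lambda_i,\theta)\Big)^{1/2}.$$
Bounding the last sum by $1$ and using (12), we get $\theta\sum_i\varphi(\lambda_i/\theta)\le C/d$. That sum is therefore at most $C/d$, so the covariance is $O(d^{-2})$. Thus
$$\mathcal A\ge\theta\sum_i\varphi(\lambda_i/\theta)-1/d-C/d^2. \tag{14}$$

*Combination.* Insert (13) and (14) in (12), use $\sum_i\lambda_i=1$, and multiply by $d^2$:
$$\sum_i\mathrm{ex}(\eta_i)\le C(1+\eta_1),\qquad\mathrm{ex}(\eta)=\eta^2-2\eta+\frac{\varphi(\eta/\varepsilon)-\eta}\ell .$$
For $\eta\ge\tau$ we have $\eta-1-\log\eta\le C(\log\ell)(\eta-1)^2$. So
$$\mathrm{ex}(\eta)=(\eta-1)^2-\frac{\eta-1-\log\eta}\ell\ge\frac{(\eta-1)^2}2 .$$
For $\eta<\tau$, concavity of $\varphi$ and $\varphi(\tau/\varepsilon)\sim\ell$ give
$$\mathrm{ex}(\eta)\ge\eta\Big(\frac{\varphi(\tau/\varepsilon)}{\ell\tau}-3\Big)\ge\frac\eta{2\tau}.$$
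These bounds force $\eta_1\le C$, and the first two claims follow. The third follows from $\sum_{i\le D}\eta_i=d-O(\tau)$ by Cauchy–Schwarz. ∎

We next compare $W$ with $W^\circ$. Quantities belonging to $W^\circ$ carry a circle, and $Z^\perp=Y^\perp/|Y|$. Let $M^\circ$ be scaled to trace $D$. By Lemma 4, $\|M^\circ-I\|_F\le C$ and $M^\circ\succeq(\tau/2)I$.

Lemma 1(a) gives $\||Y^\perp|^2\|_4\le CT$, and Lemma 1(c) gives $\||Y^\circ|^{-2}\|_4\le C$. So
$$\big\||Z^\perp|^2\big\|_2\le CT. \tag{15}$$
Lemma 1(d) gives $\|\Omega^\circ\|\le C/d$. Extending $\Omega^\circ$ by zero, we obtain
$$\mathcal U\ge2\langle\Omega,\Omega^\circ\rangle-\mathcal U^\circ\ge\mathcal U^\circ-2\|\Omega^\circ\|\,\mathbb E|Z^\perp|^2\ge\mathcal U^\circ-CT/d. \tag{16}$$
Since $Z=(\sqrt{1-|Z^\perp|^2}\,Z^\circ,Z^\perp)$, we also have
$$|Z_0-Z_j|^2\ge\big(1-|Z_0^\perp|^2-|Z_j^\perp|^2\big)_+|Z_0^\circ-Z_j^\circ|^2+|Z_0^\perp-Z_j^\perp|^2. \tag{17}$$
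Now use $|Z_j^\perp|^2\le2|Z_0^\perp|^2+2|Z_0^\perp-Z_j^\perp|^2$. For every $0\le\bar\rho\le\min(|Z_0^\circ-Z_j^\circ|,1/2)$, this gives
$$|Z_0-Z_j|^2\ge(1-3|Z_0^\perp|^2)\bar\rho^2+\tfrac12|Z_0^\perp-Z_j^\perp|^2. \tag{18}$$

**Lemma 5.** The encoder $W^\circ$ is flat.

*Proof.* Let $p$ be the density of $Z^\circ$ relative to $\sigma$. Data processing, Lemma 1(b) and the bounds on $M^\circ$ give
$$\mathbb E\log p(Z^\circ)\le R^2/2+\mathrm{KL}\big(\mathcal N(0,M^\circ)\|\mathcal N(0,I)\big)\le C\log\ell .$$
The same bound holds for $\mathbb E(\log p)_+$, since $p\log p\ge-1/e$.

Define $L$ by $(\rho_1^\circ)^2=a_De^{-2L/(D-1)}$. If $L\ge2x$, the anchor lies in a union of $m$ caps of total measure at most $e^{-2x}$. Therefore
$$\mathbb P(L\ge2x)\le\mathbb P(\log p(Z^\circ)>x)+e^{-x},$$
so $\mathbb EL_+\le C\log\ell$.

Apply (18) with $\bar\rho^2=\min((\rho_1^\circ)^2,a_D)$, which is at least $a_D(1-2L_+/(D-1))$. Together with (15) and (16), this gives
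$$\mathcal A+\mathcal U\ge a_D+\mathcal U^\circ-C\theta\log\ell .$$
An isotropic encoder of rank $D$ has $\mathcal A+\mathcal U\le a_D+1/D+C\theta$. Hence $\mathcal U^\circ-1/D\le C\theta\log\ell$. Lemma 1(d) now yields $\|M^\circ-I\|_F\le C\sqrt{(\log\ell)/\ell}\le\ell^{-1/4}$. ∎

**Lemma 6.** $\mathcal L(W)-\mathcal L(W^\circ)\ge c\min(T,\theta)$.

*Proof.* Assume $T>0$. Number the pool by increasing distance from the anchor under $W^\circ$. Let $\mathcal G$ be the event of Lemma 3(b) for $W^\circ$, and put $\mathrm{gap}=(\rho^\circ_{k+1})^2-(\rho^\circ_k)^2$.

On $\mathcal G$, apply (18) to point $j$ with $\bar\rho=\min(\rho_j^\circ,\rho^\circ_{k+1})$. The positives under $W$ are either the points $1,\dots,k$, or they include a later point. In either case,
$$\sum_{j\le k}\rho_j^2\ge\sum_{j\le k}(\rho_j^\circ)^2-C\varepsilon|Z_0^\perp|^2+\min\big(\mathrm{gap},\tfrac12|Z_0^\perp-Z_1^\perp|^2\big). \tag{19}$$
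On $\mathcal G^c$, (17) shows that the left side falls short of $\sum_{j\le k}(\rho_j^\circ)^2$ by at most $4k\sum_{j=0}^m|Z_j^\perp|^2$. By (15), the expected shortfall is at most $CmT\exp(-e^D/4)\le\varepsilon T$.

We claim that for each fixed $\alpha\in(0,1)$,
$$\mathbb P(|Z_0^\perp-Z_1^\perp|^2\le\alpha T)\le C\sqrt\alpha+o(1). \tag{20}$$
Condition on the pool, on the anchor's signal and on $Y_0^\circ$. This fixes the numbering. The vector $Y_0^\perp$ is then Gaussian, and its covariance is a Schur complement of $WW^\top$. By (2) and monotonicity of Schur complements, its trace is at least $cT$.

With unconditional probability $1-o(1)$, we have $|Y_0^\circ|\le2$ and $|Z_0^\perp|\le1/2$. Also
$$Y_0^\perp=|Y_0^\circ|\,Z_0^\perp/\sqrt{1-|Z_0^\perp|^2},$$
and $z\mapsto z/\sqrt{1-|z|^2}$ is Lipschitz on $|z|\le3/4$. So, outside a set of probability $o(1)$, the event in (20) places $Y_0^\perp$ within $C\sqrt{\alpha T}$ of a point fixed by the conditioning. Lemma 1(c) proves (20).

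Choose $\alpha$ small. By (20) and Lemma 3(b), with probability at least $c$ the event $\mathcal G$ holds and the minimum in (19) is at least $c\min(T,\theta)$. Taking expectations and adding (16),
$$\mathcal L(W)-\mathcal L(W^\circ)\ge c\min(T,\theta)-CT/d.$$
Finally $T/d=o(T)$, and $T/d\le C\theta/\ell$ by Lemma 4. So the last term is absorbed. ∎

### A.4 Proof of Theorem 1

Let $\mathcal L(W)\le\inf\mathcal L+\theta$. Let $\delta$ and $W^\sharp$ be those of the flat encoder $W^\circ$. Since $\min(T,\theta)\ge\theta T$, Lemmas 6 and 3(c) give
$$\mathcal L(W)\ge\mathcal L(W^\sharp)+c\theta(T+\delta). \tag{21}$$
So the infimum may be taken over flat encoders with $P=I$. Their loss is a continuous function of $(M,\iota)$, which ranges over a compact set for each of finitely many $D$. Hence the minimum is attained.

At a minimizer, (21) forces $T=0$. Part 1 then follows from Lemmas 4 and 5.

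For part 3, (21) gives $T+\delta\le C\zeta$. Let $Q$ project onto the top $D$ eigenvectors of $M$. The first bound follows from (2). Scale $Y^\circ$ as in Section A.2. Then (5) gives
$$\mathbb E|JY^\circ-\Xi|^2=2\operatorname{tr}(I-P)\le2r\delta .$$
Let $B$ be $\Gamma^{1/2}J$ times this scale factor. Since $\Gamma\succeq I$,
$$\|BQW-\Pi\|_F^2\le\mathbb E|(BQW-\Pi)H|^2\le C\zeta .$$
Part 2 is the case $\zeta=0$, because $\pi(H)$ is a function of $\Pi H$. ∎

### A.5 Proof of Theorem 2

A minimizer is flat. Conditioning on $y=a$ changes only the law of $S$ in (6). The class-conditional densities $g_a$ and $p_a$ therefore obey the same gradient bounds as $g$ and $p$, uniformly in $a$.

Let $\tilde\pi(z)=\mathbb P(y=\cdot\mid Z=z)$. On $\mathcal G$, each entry of $\tilde\pi$ changes by a factor $\exp(O(w(Z_0)/\sqrt\ell))$ between the anchor and any of its positives. Given the embeddings, the labels are independent. Hence
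$$\bar\phi=1-\mathbb E|\tilde\pi(Z)|^2+o(1).$$

The conditional mutual information $I(y;|Y|\mid Z)$ is at most the mean divergence from $\chi_D$ of the law of $|Y|$ given $(Z,y)$. This is $O(1/D)$, by (9) with $g_y$ in place of $g$. Pinsker's inequality and Theorem 1(2) then give $\mathbb E|\tilde\pi(Z)-\pi(H)|=o(1)$.

Finally, $1-|\pi|^2\le2(1-\max_a\pi_a)$. ∎

### A.6 Proof of Theorem 3

We first show that, for $0<\alpha<1/4$, $\Delta^2F\le N$ and an absolute constant $C_1$,
$$\mathbb E\sup_W|\widehat{\mathcal L}(W)-\mathcal L(W)|\le Cm\sqrt\alpha+C(m/\alpha)^{C_1}\big(\sqrt{\Delta^2F/N}+\beta\big). \tag{22}$$

*Smoothing.* Normalize $\|W\|_F=1$. The integrand of (1) is a function $\Psi$ of the Gram matrix of $Y_0,\dots,Y_m$, with $|\Psi|\le3$. Where the diagonal lies in $[\alpha,1/\alpha]$, it is Lipschitz with a constant polynomial in $m/\alpha$.

Extend, mollify and cut off. This gives a smooth function $\Psi_\alpha$, bounded by $3$, that is within $\alpha$ of $\Psi$ on that set and vanishes when some entry exceeds $2/\alpha$ in absolute value. Choose a smooth $e_\alpha:\mathbb R\to[0,1]$ that is $0$ on $[2\alpha,1/(2\alpha)]$ and $1$ outside $[\alpha,1/\alpha]$. Put
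$$\Psi^\pm=\Psi_\alpha\pm\Big(\alpha+6\sum_{a=0}^me_\alpha(|Y_a|^2)\Big).$$
Then $\Psi^-\le\Psi\le\Psi^+$. In the population model, $\mathbb E(\Psi^+-\Psi^-)\le Cm\sqrt\alpha$, by Lemma 1(c) and Markov's inequality.

Let $L$ bound the functions $\Psi^\pm$, their Lipschitz constants in the Gram matrix, and the operator norms of their third derivatives in $(Y_0,\dots,Y_m)$. We can take $L$ polynomial in $m/\alpha$ and independent of $K$ and $F$.

*Fluctuations.* We use the coloring device of Janson (2004). Say that two nodes conflict if the supports of their rows of $\Phi$ intersect. Each node conflicts with at most $\Delta^2$ nodes, itself included. Greedy coloring splits the $N^{m+1}$ tuples of nodes into at most $(m+1)^2\Delta^2N^m$ classes, each consisting of mutually independent tuples.

Maurer (2016) proves that, for $L$-Lipschitz functions $\Psi_t$, vector-valued maps $v_t$ and independent random signs $\epsilon$,
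$$\mathbb E\sup_W\sum_t\epsilon_t\Psi_t(v_t(W))\le\sqrt2L\,\mathbb E\sup_W\sum_{t,j}\epsilon_{tj}v_{tj}(W).$$
Apply this after symmetrization to a class of $n$ tuples. Take the supremum over $\|W\|_F\le1$, so that both one-sided suprema are nonnegative. The matrix $W^\top W$ is positive semidefinite with trace at most one. The expected uniform deviation of the sum of $\Psi^\pm$ over the class is therefore at most
$$CL\sum_{a,b=0}^m\mathbb E\Big\|\sum_t\epsilon_{tab}h_{t_a}h_{t_b}^\top\Big\|\le CLm^2\big(\sqrt{nF}+F\big).$$
The last step is Bernstein's inequality on a $1/4$-net of the unit sphere. It applies because all one-dimensional marginals of the $h_i$ are sub-Gaussian.

Sum over the classes, use Cauchy–Schwarz, and divide by $N^{m+1}$. The result is at most $CLm^4\sqrt{\Delta^2F/N}$.

*Bias.* At most a fraction $(m+1)^2\Delta^2/N$ of the tuples contain two conflicting nodes. In every other tuple, replace the $\xi_j$ by standard Gaussians one at a time. The first two moments match and $\mathbb E|W\xi_j|^3\le C$. Taylor's formula thus bounds the total change by $CLm\beta$: the change is zero for Gaussian features, and otherwise $\sum_j|\Phi_{ij}|^3\le\beta$.

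Averaging over all tuples with independent Gaussian noise gives exactly the population expectation. This proves (22).

The same coloring argument for single nodes gives
$$\mathbb E\|\widehat\Gamma-\Gamma\|\le C\sqrt{\Delta^2F/N},\qquad\widehat\Gamma=\frac1N\sum_ih_ih_i^\top .$$

*Conclusion.* Increase $m_0$ so that $\theta\ge1/m$ and all constants $C$ are at most $m$. Take $\alpha=(\zeta/m)^{20}$, and then take $C_0$ large. By Markov's inequality, with probability at least $1-\zeta/2$,
$$\sup_W|\widehat{\mathcal L}-\mathcal L|\le\tfrac13\theta(\zeta/m)^4,\qquad\|\widehat\Gamma-\Gamma\|\le\tfrac12 .$$
On this event, every $W$ in the statement has $\mathcal L(W)\le\mathcal L^*+\theta(\zeta/m)^4$. Theorem 1(3) and $\frac12I\preceq\widehat\Gamma\preceq CI$ give the first two claims, with $C(\zeta/m)^4$ in place of $\zeta$.

For the last claim, $|\nabla\log\pi_a|\le2R$, so $\hat\pi$ is $(C/\zeta)$-Lipschitz. Replacing $BQY_i$ by $\Pi h_i$ therefore changes the average error by at most $C\zeta/m^2\le\zeta/4$.

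The vector $\hat\pi(x)$ maximizes $\langle q,\pi(x)\rangle-\frac\zeta4|q|^2$ over the simplex. Hence its error in the population model is at most $\mathrm{err}^*+\zeta/4$. Now smooth at scale $\beta^{1/3}$ in the $r$-dimensional space $V$ and use the same Gaussian replacement. This shows that
$$\frac1N\sum_i\big(1-\hat\pi_{y_i}(\Pi h_i)\big)$$
has mean at most $\mathrm{err}^*+\zeta/4+C\beta^{1/3}/\zeta\le\mathrm{err}^*+\zeta/2$. Its variance is at most $\Delta^2/N$. By Chebyshev's inequality, it exceeds its mean by more than $\zeta/4$ with probability at most $\zeta/2$. This proves the last claim. ∎
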